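# AN ITERATED NOVIKOV CONDITION IN CONSTRAINED PORTFOLIO OPTIMIZATION

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine how much integrability of the market price of risk $\theta$ guarantees the existence of constrained mean-variance optimal portfolios in markets with a Brownian filtration. Put $V=\int_0^T\|\theta\|^2\,dt$, and suppose that the interest rate is nonrandom. If $\mathrm E[\exp(p\,e^{V/2})]<\infty$ for some $p>2$, then a square-integrable optimal portfolio exists for every closed, convex constraint set containing the origin and every target mean interior to the attainable range. For $p=2$ this is false under every closed, convex cone constraint other than $\{0\}$ and the whole space. In particular, finiteness of all exponential moments of $V$ is not enough, even for one stock which cannot be sold short. A similar threshold governs utility maximization. If relative risk aversion is bounded and bounded away from zero, and $\mathrm E[\exp(e^{cV})]<\infty$ for some $c$ above an explicit constant, then the optimal dual density is a true martingale. For power utility with risk aversion $\gamma\ne1$ the constant is $|1-\gamma|/(2\gamma(1+\gamma))$, and it cannot be lowered.

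*Keywords:* Mean-variance portfolio selection; convex constraint; unbounded market price of risk; optimal martingale measure; Burkholder function

2020 Mathematics Subject Classification: Primary 91G10; 93E20; 60G44; 49N15

## 1. Introduction

In this work we consider an investor who minimizes the variance of terminal wealth for a prescribed mean, while keeping the dollar amounts held in the stocks in a closed, convex set $K$. Labbé and Heunis [14] used conjugate duality to show that a square-integrable optimal portfolio exists when the market parameters are random but uniformly bounded. Our goal is to find how large the market price of risk $\theta$ may be before this conclusion fails. We measure its size by the *mean-variance tradeoff* $V(T)=\int_0^T\|\theta(t)\|^2\,dt$.

The general existence theorems for square-integrable portfolios rest on closedness in $L^2$ of the set of terminal gains. Without constraints, closedness holds when the tradeoff is bounded (Monat and Stricker [16]), and for continuous prices Delbaen *et al.* [7] characterized it by a reverse Hölder inequality. Czichowsky and Schweizer [5] treated convex constraints under an inequality of the same kind. Such inequalities bound conditional expectations uniformly in time and state, so they can fail however thin the tail of an unbounded $V(T)$ may be. One can also enlarge the class of portfolios, as Černý and Kallsen [3] did, but the wealth then need not be square integrable before the terminal date. It is natural to hope for a criterion like that of Novikov instead. Indeed, exponential moments of $V(T)$ suffice in a complete market without constraints (Shen [17]).

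We show that under constraints, or in an incomplete market, no exponential moment suffices. The correct condition is obtained by exponentiating Novikov's random variable a second time:

$$\mathrm E\bigg[\exp\bigg(p\,\exp\bigg(\frac12\int_0^T\|\theta(t)\|^2\,dt\bigg)\bigg)\bigg]<\infty. \tag{1.1}$$

For a nonrandom interest rate, (1.1) with some $p>2$ gives an optimal portfolio for every closed, convex $K\ni0$ and every target interior to the attainable range (Theorem 5.1). With a larger $p$, the same theorem covers bounded random interest rates and general quadratic losses. On the other hand, for every closed, convex cone $K$ other than $\{0\}$ and $\mathbb R^N$, there is a market satisfying (1.1) with $p=2$ in which no target above the riskless return has an optimal portfolio (Theorem 6.1). In that market, portfolios which approach the least variance at time $T$ have variance tending to infinity at time $T/2$.

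The same phenomenon occurs in utility maximization, the second problem treated in [14]. There the dual solution defines a fictitious market, and one asks whether its density process is a true martingale. The question goes back to He and Pearson [9] and Karatzas *et al.* [11]. In an incomplete market, a positive answer is equivalent to uniqueness of the marginal utility-based prices of all bounded claims [10]. The answer can be negative [12]. Kramkov and Weston [13] showed that it is positive under a Muckenhoupt condition, which is again a uniform conditional bound, when relative risk aversion is bounded and bounded away from zero. For these utilities and general convex constraints we obtain a criterion involving only the law of $V(T)$ (Theorem 7.1). It is again doubly exponential, and for power utilities its inner constant cannot be lowered (Theorem 7.2).

Our approach uses only two properties of the wealth $X$ and the dual process $Y$. Their product has nonpositive drift, and $(X,Y)$ stays in a sector whose width is controlled by $V(T)$. We exploit these properties through a function which is concave in each variable separately, following the method of Burkholder [2]. The counterexamples are stochastic versions of the staircase laminates of Faraco [8]. The form of (1.1) was suggested by planar mappings of exponentially integrable distortion, studied by David [6] and Astala *et al.* [1], with $e^{V(T)/2}$ in the role of the distortion. No result of that theory is used in the proofs.

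In Sections 2 and 3 we formulate the market model and the problem. In Sections 4 and 5 we construct the optimal portfolio, and in Section 6 we show that the condition is sharp. Section 7 deals with utility maximization.

## 2. Market model

Let $T\in(0,\infty)$, let $\{W(t),\ t\in[0,T]\}$ be an $\mathbb R^N$-valued standard Brownian motion on a complete probability space $(\Omega,\mathcal F,\mathrm P)$, and let $\{\mathcal F_t\}$ be its augmented filtration. All processes are progressively measurable, martingales are taken in their continuous versions, and 'a.e.' refers to $\mathrm P\otimes dt$. The prices of a bond and of $N$ stocks satisfy

$$dS_0(t)=r(t)S_0(t)\,dt,\qquad dS_n(t)=S_n(t)\bigg[b_n(t)\,dt+\sum_{m=1}^N\sigma_{nm}(t)\,dW_m(t)\bigg],$$

with $S_0(0)=1$. The following condition is always in force.

**Condition 2.1.** *The process $r$ is nonnegative and uniformly bounded, and the matrix $\sigma(t)$ is invertible. With $\theta:=\sigma^{-1}(b-r\mathbf 1)$, we have $\int_0^T(\|\sigma\|^2+\|\theta\|^2)\,dt<\infty$ a.s.*

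Write $\mathcal E$ for the stochastic exponential and $\bullet$ for stochastic integration. Put

$$V(t):=\int_0^t\|\theta(\tau)\|^2\,d\tau,\qquad \mathcal E_s:=\mathcal E(-s\,\theta^\top\bullet W)\quad(s\in\mathbb R),\qquad H:=\mathcal E_1,$$

and abbreviate $H(t,T):=H(T)/H(t)$ and $\mathcal E_s(t,T):=\mathcal E_s(T)/\mathcal E_s(t)$.

**Remark 2.1.** We have

$$H^s=\mathcal E_s\,e^{s(s-1)V/2},\qquad \mathcal E_s^2=\mathcal E_{2s}\,e^{s^2V}. \tag{2.1}$$

Since $\mathcal E_{2s}$ is a supermartingale, the Cauchy–Schwarz inequality gives, for each random variable $\eta\ge0$,

$$\mathrm E[\mathcal E_s(t,T)\eta\mid\mathcal F_t]\le \mathrm E[e^{s^2V(T)}\eta^2\mid\mathcal F_t]^{1/2}. \tag{2.2}$$

In every market considered below, $V(T)$ has exponential moments of all orders. Each $\mathcal E_s$ is then a martingale by Novikov's criterion. Moreover, $H(T)$ has moments of all real orders by (2.1) and (2.2), so $\sup_tH(t)\in L^2$.

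An investor with initial wealth $x_0>0$ who holds the dollar amounts $\pi(t)\in\mathbb R^N$ in the stocks has wealth

$$X^\pi(t)=S_0(t)\bigg\{x_0+\int_0^t\varphi^\top(\theta\,d\tau+dW)\bigg\},\qquad \varphi:=\frac{\sigma^\top\pi}{S_0}. \tag{2.3}$$

## 3. The optimization problem

**Condition 3.1.** *We are given a closed, convex set $K\subset\mathbb R^N$ with $0\in K$, a number $d$, and $\mathcal F_T$-measurable random variables $a$, $c_0$, and $c_1$. The variable $a$ lies between two positive constants, and $c_0,c_1\in L^s$ for some $s>2$.*

The set of admissible portfolios is

$$\mathcal A:=\bigg\{\pi:\ \pi(t)\in K\text{ a.e.},\ \ \mathrm E\bigg[\int_0^T\|\sigma^\top\pi\|^2dt+\bigg(\int_0^T|\pi^\top\sigma\theta|\,dt\bigg)^2\bigg]<\infty\bigg\}.$$

Thus the wealth must be a square-integrable Itô process, and in particular $\sup_t|X^\pi(t)|\in L^2$. Under the boundedness assumptions of [14], this is the admissible set used there. Let $G(\pi):=\mathrm E[c_1X^\pi(T)]-d$. The problem is to

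$$\text{minimize }\ \mathrm E\big[\tfrac12aX^\pi(T)^2+c_0X^\pi(T)\big]\ \text{ over }\pi\in\mathcal A\text{ with }G(\pi)=0. \tag{3.1}$$

We retain the constraint qualification of [14].

**Condition 3.2.** *The origin is an interior point of $\{G(\pi):\pi\in\mathcal A\}$.*

In place of boundedness of $\theta$ we impose the next condition, in which

$$\kappa:=\bigg(\frac{\operatorname{ess\,sup}\,aS_0(T)^2}{\operatorname{ess\,inf}\,aS_0(T)^2}\bigg)^{1/2}\in[1,\infty).$$

**Condition 3.3.** *For some $p>2\kappa$ we have $\mathrm E[\exp(p\,e^{V(T)/2})]<\infty$.*

**Remark 3.1.** The *mean-variance problem* is the case $a=2$, $c_0=0$, $c_1=1$. Here (3.1) amounts to minimizing $\operatorname{var}(X^\pi(T))$ subject to $\mathrm E[X^\pi(T)]=d$. If $r$ is nonrandom then $\kappa=1$.

**Remark 3.2.** Condition 3.3 does not imply a reverse Hölder inequality for $H$. Let $\theta$ vanish on $[0,T/2]$, and afterwards equal an unbounded $\mathcal F_{T/2}$-measurable vector with sufficiently thin tails. Then Condition 3.3 holds, but $\mathrm E[H(T/2,T)^2\mid\mathcal F_{T/2}]=e^{V(T)}$ is unbounded.

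## 4. A partially constrained problem

Throughout this section we assume Conditions 3.1 and 3.3. We drop the constraint $G(\pi)=0$, fix an $\mathcal F_T$-measurable $c\in L^s$ with $s>2$, and seek to

$$\text{minimize }\ \mathrm E\big[\tfrac12aX^\pi(T)^2+cX^\pi(T)\big]\ \text{ over }\pi\in\mathcal A. \tag{4.1}$$

We identify $\pi$ with the process $\varphi$ in (2.3), and write $X:=X^\pi/S_0$ for the discounted wealth. Completing the square shows that (4.1) is equivalent to minimizing

$$J(\varphi):=\mathrm E[A(X(T)-\xi)^2],\qquad A:=\frac{aS_0(T)^2}{\operatorname{ess\,sup}\,aS_0(T)^2},\qquad \xi:=-\frac{c}{aS_0(T)}.$$

Note that $\kappa^{-2}\le A\le1$ and $\xi\in L^s$.

**Remark 4.1.** Let $\pi\in\mathcal A$, and let $Y$ be a square-integrable martingale with $dY=Z^\top dW$. By the product formula,

$$X(t)Y(t)-\int_0^t\varphi^\top(\theta Y+Z)\,d\tau \tag{4.2}$$

is a local martingale. Its supremum is integrable, so it is a martingale. The choice $Y=H$ gives

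$$X(t)=\mathrm E[H(t,T)X(T)\mid\mathcal F_t]. \tag{4.3}$$

### 4.1. A penalized problem and its dual process

Let $\mathbb H$ be the Hilbert space of $\mathbb R^N$-valued processes with

$$\|\varphi\|_{\mathbb H}^2:=\mathrm E\bigg[\int_0^Te^{V(t)/2}\|\varphi(t)\|^2\,dt\bigg]<\infty.$$

Let $\mathbb H_K$ be the closed, convex subset on which $\pi(t)\in K$ a.e. Since

$$\int_0^Te^{-V(t)/2}\|\theta(t)\|^2\,dt\le2, \tag{4.4}$$

we have $\mathrm E[(\int_0^T|\varphi^\top\theta|\,dt)^2]\le2\|\varphi\|_{\mathbb H}^2$. Hence the members of $\mathbb H_K$ are admissible, and $J$ is convex and continuous on $\mathbb H$.

For each $n=1,2,\dots$, the functional $J+n^{-1}\|\cdot\|_{\mathbb H}^2$ therefore has a minimizer $\varphi_n$ over $\mathbb H_K$. Our task is to bound $\|\varphi_n\|_{\mathbb H}$ uniformly in $n$. Fix $n$, write $\varphi$ for $\varphi_n$ and $X$ for its discounted wealth, and define the dual process

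$$Y(t):=\mathrm E[A(X(T)-\xi)\mid\mathcal F_t]=Y(0)+\int_0^tZ^\top dW.$$

**Lemma 4.1.** *We have $Y(0)^2\le J(0)$ and*

$$\varphi^\top(\theta Y+Z)\le0\quad\text{a.e.} \tag{4.5}$$

*In particular, $XY$ is a supermartingale.*

*Proof.* The first assertion follows from $Y(0)^2\le J(\varphi)\le J(0)$. Let $D$ be a progressively measurable set. Since $K$ is convex and contains $0$, we have $(1-\varepsilon1_D)\varphi\in\mathbb H_K$ for $\varepsilon\in(0,1)$. Differentiating the penalized cost at $\varepsilon=0$, and using (4.2), we obtain

$$\mathrm E\bigg[\int_0^T1_D\,\varphi^\top(\theta Y+Z)\,dt\bigg]+\frac1n\|1_D\varphi\|_{\mathbb H}^2\le0.$$

Since $D$ is arbitrary, (4.5) follows. The last assertion is then a consequence of (4.2). ∎

The next result confines $(X,Y)$ to a slowly widening sector whenever this pair is large. Put $\rho(t):=|X(t)|\vee|Y(t)|$.

**Lemma 4.2.** *There are a constant $k\in(0,1)$ and a random variable $\zeta\ge3$ with a finite moment of some order greater than $2$, neither depending on $n$, with the following property. Almost surely, for every $t$ such that $\rho(t)\ge\zeta$,*

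$$\sqrt k\,Y(t)^2\le X(t)Y(t),\qquad e^{V(t)}X(t)^2\le k^2X(t)Y(t)\log^2\rho(t). \tag{4.6}$$

*Proof.* Choose $p'\in(2\kappa,p)$. Then choose $\varepsilon>0$ so small that $k_0:=\kappa(2+\varepsilon)/p'<1$ and $(1+\varepsilon)(2+\varepsilon)\le s$. Fix $k\in(k_0,1)$, and put

$$\Delta:=e^{V(T)/2},\qquad R(t):=\mathrm E[e^{p\Delta}\mid\mathcal F_t],\qquad u(t):=\frac{\log R(t)}{p'}.$$

By (2.1), $e^{V(t)}H(t,T)^2=\mathcal E_2(t,T)\Delta^2$. We split according to whether $\Delta\le u(t)$, and apply (2.2) on the complementary event. This gives

$$e^{V(t)}\,\mathrm E[H(t,T)^2\mid\mathcal F_t]\le u(t)^2+\mathrm E[\Delta^{12}1_{\{\Delta>u(t)\}}\mid\mathcal F_t]^{1/2}\le u(t)^2+C. \tag{4.7}$$

The last step holds because, for a constant $C$,

$$\Delta^{12}1_{\{\Delta>u(t)\}}\le C^2e^{(p-p')\Delta}e^{p'(\Delta-u(t))}=\frac{C^2e^{p\Delta}}{R(t)}.$$

Next let $q_1(t):=\mathrm E[AX(T)^2\mid\mathcal F_t]^{1/2}$ and $q_2(t):=\mathrm E[\xi^2\mid\mathcal F_t]^{1/2}$. Using, in turn, Lemma 4.1, the definition of $Y$, and (4.3) together with (4.7), we find that

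$$XY\ge q_1^2-q_1q_2,\qquad |Y|\le q_1+q_2,\qquad e^VX^2\le\kappa^2(u^2+C)\,q_1^2. \tag{4.8}$$

By continuity, these inequalities hold for all $t$ simultaneously. For a constant $\rho_0\ge3$, define

$$\zeta:=\rho_0+\sup_tR(t)^{1/(2+\varepsilon)}+\sup_tq_2(t)^{1+\varepsilon}.$$

Apply the weak-type maximal inequality to $R$, and Doob's inequality to $q_2^2$. It follows that $\zeta$ has finite moments of all orders less than $2+\varepsilon$.

Suppose that $\rho(t)\ge\zeta$. Write $o(1)$ for quantities bounded by constants which tend to zero as $\rho_0\to\infty$. We have $\kappa u\le k_0\log\rho$, so

$$e^VX^2\le(k_0^2+o(1))\,q_1^2\log^2\rho. \tag{4.9}$$

For large $\rho_0$, (4.8) and (4.9) give $\rho\le q_1\log\rho+q_2$. Since $q_2\le\rho^{1/(1+\varepsilon)}$, it follows that $q_2/q_1=o(1)$. Thus (4.8) gives $XY\ge(1-o(1))q_1^2$ and $Y^2\le(1+o(1))q_1^2$. Together with (4.9), these imply (4.6) once $\rho_0$ is large enough. ∎

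### 4.2. A separately concave function

With $k$ as in Lemma 4.2, let $g(w):=w/(k\log w)$ for $w\ge3$. This function has a positive derivative and tends to infinity. For $(x,y)\in\mathbb R^2$, let $z(x,y)$ be the smallest $z\ge3$ such that $x\le z$ and $y\le g(z)$. Define

$$B_+(x,y):=\int_3^{z(x,y)}(x-w)(y-g(w))\,\frac{2\log w}{w}\,dw, \tag{4.10}$$

$$B(x,y):=B_+(x,y)+B_+(-x,-y),\qquad \bar z(x,y):=z(|x|,|y|).$$

**Lemma 4.3.** (i) *The function $B$ has a locally Lipschitz gradient, and $B_{xy}$ has a continuous version. Almost everywhere on $\mathbb R^2$,*

$$B_{xx}\le0,\qquad B_{yy}\le0,\qquad B_{xy}\ge0,\qquad |B_x-yB_{xy}|\le4\bar z/k.$$

(ii) *There is a constant $C$ such that $\bar z^2+|B|\le C\rho^2\log^2\rho$ whenever $\rho\ge3\vee|x|\vee|y|$.*

(iii) *There are constants $\rho_1$ and $C_1$ with the following property. If $v\ge0$, $\rho:=|x|\vee|y|\ge\rho_1$, and*

$$\sqrt k\,y^2\le xy,\qquad e^vx^2\le k^2xy\log^2\rho, \tag{4.11}$$

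*then $\bar z(x,y)^2+e^vx^2\le C_1B(x,y)$.*

*Proof.* (i) The function $z$ is locally Lipschitz and nondecreasing in each variable. Where $z>3$, the integrand in (4.10) vanishes at $w=z$. Consequently,

$$\partial_xB_+=\int_3^z(y-g(w))\frac{2\log w}w\,dw,\qquad \partial_yB_+=\int_3^z(x-w)\frac{2\log w}w\,dw,$$

and these are locally Lipschitz. Since $y\le g(z)$ and $x\le z$, a second differentiation gives $\partial_{xx}B_+\le0$ and $\partial_{yy}B_+\le0$. Since $\partial_yz=0$ where $y<g(z)$, it also gives

$$\partial_{xy}B_+=\log^2z-\log^23,\qquad \partial_xB_+-y\,\partial_{xy}B_+=-\frac2k(z-3).$$

The assertions for $B$ follow.

(ii) Evaluating (4.10), with $l:=\log z$, we obtain

$$B_+=xy(l^2-\log^23)-\frac{2x(z-3)}k-2y\{z(l-1)-3(\log3-1)\}+\frac{z^2-9}k. \tag{4.12}$$

It remains to note that $\bar z\le C'\rho\log\rho$ for a constant $C'$.

(iii) By (4.11) we have $xy>0$, so by symmetry we may take $x,y>0$. Then $B=B_+$ and $\bar z=z$. Moreover, $z\ge\rho>3$ if $\rho_1$ is large. Since $x\le z$ and $\log^23<2$, (4.12) gives

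$$B\ge xyl^2-\frac{2xz}k-2yzl+\frac{z^2}k-\frac9k.$$

There are two cases. If $z=x$, the second inequality of (4.11) gives $z^2\le xyl^2$ and

$$B\ge xy(l^2-2l)-\frac{x^2}k-\frac9k\ge xyl^2\Big(1-k-\frac2l\Big)-\frac9k.$$

If $y=g(z)$, that is, $z=kly$, the first inequality of (4.11) gives $z^2\le xyl^2$ and

$$B\ge xy(l^2-2l)-kl^2y^2-\frac9k\ge xyl^2\Big(1-\sqrt k-\frac2l\Big)-\frac9k.$$

In either case $B\ge\frac12(1-\sqrt k)xyl^2$ when $\rho_1$ is large. Since $z^2+e^vx^2\le2xyl^2$, the result follows. ∎

**Remark 4.2.** The proof of (iii) needs $k<1$. By Lemma 4.2, this is what the inequality $p>2\kappa$ provides.

### 4.3. Construction of the optimal portfolio

**Proposition 4.1.** *Assume Conditions 2.1, 3.1, and 3.3. Then $\sup_n\|\varphi_n\|_{\mathbb H}<\infty$.*

*Proof.* We keep the notation of Section 4.1, and increase $\zeta$ so that $\zeta\ge\rho_1$. The functions $B$ and $\bar z$ are evaluated at $(X(t),Y(t))$. Put

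$$F:=\bar z^2+e^VX^2,\qquad \Phi:=2C_1B-e^{V/2}X^2.$$

If $\rho(t)\ge\zeta$, then Lemmas 4.2 and 4.3(iii) give $\Phi(t)\ge F(t)$. Otherwise, Lemma 4.3(ii) bounds both $F(t)$ and $|\Phi(t)|$. Hence, for a suitable constant $C$,

$$\Phi(t)\ge F(t)-\Xi\quad\text{for all }t,\qquad \Xi:=C\zeta^2(\log^2\zeta+e^{V(T)}). \tag{4.13}$$

The variable $\Xi$ does not depend on $n$, and is integrable by Hölder's inequality.

Let $\tilde B$ be a mollification of $B$. By Lemma 4.3(i) and (4.5), the drift of $\tilde B(X,Y)$ satisfies

$$\tfrac12\tilde B_{xx}\|\varphi\|^2+\tfrac12\tilde B_{yy}\|Z\|^2+\tilde B_{xy}\varphi^\top Z+\tilde B_x\varphi^\top\theta\le(\tilde B_x-Y\tilde B_{xy})\,\varphi^\top\theta.$$

As the mollification is removed, $\tilde B$, $\nabla\tilde B$, and $\tilde B_{xy}$ converge locally uniformly. Therefore

$$B(X(t),Y(t))-\frac4k\int_0^t\bar z\,\|\varphi\|\,\|\theta\|\,d\tau$$

is the sum of a local martingale and a nonincreasing process. The drift of $e^{V/2}X^2$ is at least $e^{V/2}(\|\varphi\|^2+2X\varphi^\top\theta)$. Thus, for a local martingale $M$,

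$$
\begin{aligned}
d\Phi&\le dM-e^{V/2}\|\varphi\|^2dt+\Big(\frac{8C_1}k\bar z+2e^{V/2}|X|\Big)\|\varphi\|\,\|\theta\|\,dt\\
&\le dM-\tfrac12e^{V/2}\|\varphi\|^2dt+C_2F\,e^{-V/2}\|\theta\|^2dt,
\end{aligned}
$$

where $C_2$ depends only on $k$.

Let $\Lambda(t):=C_2\int_0^te^{-V/2}\|\theta\|^2d\tau$, so that $0\le\Lambda\le2C_2$ by (4.4). Using (4.13), we obtain

$$d(e^{-\Lambda}\Phi)\le e^{-\Lambda}dM-\tfrac12e^{-2C_2}e^{V/2}\|\varphi\|^2dt+\Xi\,d\Lambda.$$

Also $e^{-\Lambda}\Phi\ge-\Xi$. Integrate up to the stopping times of a localizing sequence, take expectations, and pass to the limit. This gives

$$\tfrac12e^{-2C_2}\|\varphi\|_{\mathbb H}^2\le\Phi(0)+(1+2C_2)\,\mathrm E[\Xi].$$

Finally, $\Phi(0)$ is bounded uniformly in $n$, since $X(0)=x_0$ and $Y(0)^2\le J(0)$. ∎

**Proposition 4.2.** *Assume Conditions 2.1, 3.1, and 3.3, and let $c\in L^s$ for some $s>2$. Then problem (4.1) has a solution $\bar\pi$, and $\sigma^\top\bar\pi\in\mathbb H$.*

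*Proof.* By Proposition 4.1, a subsequence of $\{\varphi_n\}$ converges weakly in $\mathbb H$ to some $\bar\varphi\in\mathbb H_K$. For every $\varphi\in\mathbb H_K$ we have $J(\varphi_n)\le J(\varphi)+n^{-1}\|\varphi\|_{\mathbb H}^2$. Weak lower semicontinuity therefore gives $J(\bar\varphi)\le J(\varphi)$.

If $\varphi$ is merely admissible, then $\varphi1_{\{V\le m\}}\in\mathbb H_K$ for each $m$. By dominated convergence, the corresponding terminal wealths converge in $L^2$ to that of $\varphi$. Hence $J(\bar\varphi)\le J(\varphi)$ in this case also. ∎

## 5. The fully constrained optimization problem

We now restore the constraint $G(\pi)=0$ by means of a Lagrange multiplier, as in [14, Section 6].

**Theorem 5.1.** *Assume Conditions 2.1 and 3.1–3.3. Then problem (3.1) has an a.e. unique solution $\hat\pi\in\mathcal A$, and*

$$\mathrm E\bigg[\int_0^Te^{V(t)/2}\|\sigma^\top(t)\hat\pi(t)\|^2\,dt\bigg]<\infty.$$

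*In particular, suppose that $r$ is nonrandom and that (1.1) holds for some $p>2$. Then the mean-variance problem has a solution for every closed, convex $K\ni0$ and every $d$ interior to $\{\mathrm E[X^\pi(T)]:\pi\in\mathcal A\}$.*

*Proof.* Let $I(\pi)$ denote the objective in (3.1), and put

$$\vartheta(w):=\inf\{I(\pi):\pi\in\mathcal A,\ G(\pi)=w\}.$$

This function is convex and bounded below. By Condition 3.2 it is finite near $0$, so it has a subgradient $-\mu$ there. The Lagrangian $\mathcal L:=I+\mu G$ then has infimum $\vartheta(0)$ over $\mathcal A$. By Proposition 4.2 with $c=c_0+\mu c_1$, this infimum is attained at some $\hat\pi$ with $\sigma^\top\hat\pi\in\mathbb H$.

Since $\mathcal L$ is quadratic and $\mathcal A$ is convex,

$$\mathcal L(\pi)-\vartheta(0)\ge\tfrac12\mathrm E[a(X^\pi(T)-X^{\hat\pi}(T))^2],\qquad\pi\in\mathcal A.$$

Along any minimizing sequence for (3.1), the terminal wealths therefore converge in $L^2$ to $X^{\hat\pi}(T)$. Thus $G(\hat\pi)=0$, the portfolio $\hat\pi$ is optimal, and the optimal terminal wealth is unique. By (4.3), the terminal wealth determines the wealth process, and hence the portfolio. ∎

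## 6. Nonexistence in the critical case

In this section we show that Theorem 5.1 fails for $p=2$. We consider the following constraint sets.

**Condition 6.1.** *The set $K$ is closed and convex, and there are unit vectors $\mathbf v$ and $\mathbf w$ such that*

$$\{\lambda\mathbf v:\lambda\ge0\}\subset K\subset\{\pi:\pi^\top\mathbf w\ge0\}.$$

**Example 6.1.** Condition 6.1 holds for every closed, convex cone other than $\{0\}$ and $\mathbb R^N$. The simplest cases are one stock which cannot be sold short ($N=1$, $K=[0,\infty)$), and one freely traded stock in a market driven by two Brownian motions ($N=2$, $K=\mathbb R\times\{0\}$).

### 6.1. Staircases

Let $x_j,\hat x_j,y_j,\hat y_j$, for $j\ge j_0$, be positive numbers. Suppose that $x_j$ lies strictly between $\hat x_j$ and $x_{j+1}$, and that $y_j$ lies strictly between $\hat y_j$ and $y_{j+1}$. Define $\alpha_j,\beta_j\in(0,1)$ and $P_j$ by

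$$x_j=\alpha_jx_{j+1}+(1-\alpha_j)\hat x_j,\qquad y_j=\beta_jy_{j+1}+(1-\beta_j)\hat y_j,\qquad P_j:=\prod_{i=j_0}^{j-1}\alpha_i\beta_i. \tag{6.1}$$

A *staircase* is a pair of processes $(\Gamma,Y)$ which moves in stages, beginning with stage $j_0$. Stage $j$ starts at $(x_j,y_j)$ and consists of two moves.

(a) With $Y$ held fixed, $\Gamma$ moves until it reaches $\hat x_j$ or $x_{j+1}$. In the first case the pair stops at $(\hat x_j,y_j)$.

(b) In the second case, with $\Gamma$ held fixed, $Y$ moves until it reaches $\hat y_j$ or $y_{j+1}$. The pair then stops at $(x_{j+1},\hat y_j)$ or starts stage $j+1$, respectively.

**Lemma 6.1.** *Suppose that $P_j\to0$, and let $\mathbf e_1$ and $\mathbf e_2$ be unit vectors. There is a staircase on $[0,T/2]$ of the form*

$$d\Gamma=f_1\,\mathbf e_1^\top dW,\qquad dY=f_2\,\mathbf e_2^\top dW,\qquad f_1,f_2\ge0,\quad f_1f_2=0,$$

*which a.s. stops before $T/2$. It reaches stage $j$ with probability $P_j$, and stops at $(x_{j+1},\hat y_j)$ with probability $P_j\alpha_j(1-\beta_j)$. Moreover,*

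$$\mathrm E[Y(T/2)]=Y(0)-\lim_jP_jy_j,\qquad \mathrm E[\Gamma(T/2)Y(T/2)]=\Gamma(0)Y(0)-\lim_jP_jx_jy_j. \tag{6.2}$$

*Proof.* Divide $[0,T/2)$ into a sequence of consecutive intervals, one for each move. On the interval $[t',t'')$ of a given move, use the integrand $(t''-t)^{-1}$ until the move is completed, and zero afterwards. The stochastic integral is a Brownian motion run with a clock which diverges at $t''$. The move is therefore a.s. completed before $t''$, with the exit probabilities given by (6.1). Since $P_j\to0$, a.s. only finitely many moves occur.

Up to the starting time of stage $j$, both $Y$ and $\Gamma Y$ are bounded martingales. Take expectations at that time and let $j\to\infty$. Monotone convergence gives (6.2). ∎

**Remark 6.1.** Given a staircase and an $\mathcal F_{T/2}$-measurable variable $h\ge0$, we define a market by $r=0$, $\sigma=\mathrm{Id}$, and

$$\theta(t)=b(t):=(2h/T)^{1/2}\,\mathbf v\,1_{(T/2,T]}(t). \tag{6.3}$$

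Then $V(T)=h$, and $H=1$ on $[0,T/2]$. Conditionally on $\mathcal F_{T/2}$, this is a Black–Scholes market on the second half of the trading interval.

### 6.2. The counterexample

**Theorem 6.1.** *Let $K$ satisfy Condition 6.1. There is a market of the form (6.3) such that*

$$\mathrm E[\exp(2e^{V(T)/2})]<\infty,$$

*and such that, for all $d>x_0>0$, the mean-variance problem satisfies Condition 3.2 but has no solution in $\mathcal A$. Moreover, every minimizing sequence $\{\pi_n\}$ satisfies $\operatorname{var}(X^{\pi_n}(T/2))\to\infty$.*

*Proof.* *Step I: the market.* For $j\ge j_0$, with $j_0$ large, take

$$x_j:=j,\qquad y_j:=\frac j{\log j},\qquad \hat x_j:=y_j,\qquad \hat y_j:=\frac{j+1}{\log^2y_j}.$$

Then $\hat x_j<x_j<x_{j+1}$ and $\hat y_j<y_j<y_{j+1}$. With $\varepsilon_j:=\log\log j/\log j$, we have

$$1-\alpha_j=\frac{1+O(\varepsilon_j)}j,\qquad 1-\beta_j=\frac{1+O(\varepsilon_j)}j,\qquad \frac{\hat x_j}{x_j}=\frac1{\log j},\qquad \frac{\hat y_j}{y_j}=\frac{1+O(\varepsilon_j)}{\log j}.$$

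By (6.1), the numbers $m_j:=P_jx_jy_j$ satisfy

$$\frac{m_{j+1}}{m_j}=\Big(1-(1-\alpha_j)\frac{\hat x_j}{x_j}\Big)\Big(1-(1-\beta_j)\frac{\hat y_j}{y_j}\Big)=1-\frac{2+O(\varepsilon_j)}{j\log j}.$$

Write $\asymp$ when the ratio of two quantities lies between positive constants. Since $\sum_j\varepsilon_j/(j\log j)<\infty$, we obtain

$$m_j\asymp\frac1{\log^2j},\qquad P_j\asymp\frac1{j^2\log j},\qquad P_j\alpha_j(1-\beta_j)\asymp\frac1{j^3\log j}. \tag{6.4}$$

Apply Lemma 6.1 with $\mathbf e_1=-\mathbf v$ and $\mathbf e_2=-\mathbf w$, and use (6.3) with $e^h:=\Gamma(T/2)/Y(T/2)$. Thus $h=0$ at $(\hat x_j,y_j)$, while $e^{h/2}=\log y_j$ at $(x_{j+1},\hat y_j)$. By (6.4),

$$\mathrm E[\exp(2e^{h/2})]\le e^2+C\sum_j\frac1{j\log^3j}<\infty,\qquad \mathrm E[\Gamma(T/2)^2]\ge\frac1C\sum_j\frac1{j\log j}=\infty. \tag{6.5}$$

Keeping this market fixed, we now multiply $\Gamma$, $Y$, $f_1$, $f_2$, and the four sequences by one positive constant, chosen so that $\Gamma(0)-Y(0)=d-x_0$.

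*Step II: a lower bound by duality.* For $t\in[T/2,T]$, let

$$Y(t):=Y(T/2)H(t),\qquad \Gamma(t):=Y(t)e^{h-V(t)}.$$

Then $\Gamma(T)=Y(T)$, and $d\Gamma=-\bar\pi^\top(\theta\,dt+dW)$ on $[0,T]$. Here $\bar\pi:=f_1\mathbf v$ on $[0,T/2]$, and $\bar\pi:=\Gamma\theta$ afterwards. Thus $\bar\pi$ is always a nonnegative multiple of $\mathbf v$.

We have $\mathrm E[Y(T)^2\mid\mathcal F_{T/2}]=\Gamma(T/2)Y(T/2)$, and both limits in (6.2) vanish by (6.4). Hence $Y$ is a square-integrable martingale, with $\mathrm E[Y(T)^2]=\Gamma(0)Y(0)$. Its integrand $Z$ satisfies $\theta Y+Z=-f_2\mathbf w$ on $[0,T/2]$, and $\theta Y+Z=0$ afterwards.

For $\pi\in\mathcal A$, put $\Gamma^\pi:=x_0+\Gamma(0)-X^\pi$. Since $\pi^\top\mathbf w\ge0$, (4.2) gives

$$\mathrm E[\Gamma^\pi(T)Y(T)]\ge\Gamma(0)Y(0)=\mathrm E[Y(T)^2].$$

If $\mathrm E[X^\pi(T)]=d$, then $\Gamma^\pi(T)$ and $Y(T)$ have the same mean, and therefore

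$$\operatorname{var}(X^\pi(T))\ge\operatorname{var}(Y(T))+\mathrm E[(\Gamma^\pi(T)-Y(T))^2]. \tag{6.6}$$

*Step III: the lower bound is approached.* Let $E_j$ be the event that stage $j$ is reached. Let $\bar\pi_j$ agree with $\bar\pi$, except that on $E_j$ it vanishes from the start of stage $j$ onwards. Its wealth is a bounded martingale on $[0,T/2]$. After $T/2$ it trades only on $E_j^c$, where $h$ is bounded. Hence $\bar\pi_j\in\mathcal A$. By (6.4),

$$\mathrm E[(\Gamma^{\bar\pi_j}(T)-Y(T))^2]\le2P_jx_j^2+2\mathrm E[Y(T)^21_{E_j}]\longrightarrow0.$$

In particular, $\mathrm E[X^{\bar\pi_j}(T)]\to d>x_0$. All positive multiples of $\bar\pi_j$ are admissible, so Condition 3.2 holds. Multiplying $\bar\pi_j$ by constants which tend to $1$, we can make the mean exactly $d$. The infimum in the mean-variance problem is therefore $\operatorname{var}(Y(T))$.

*Step IV: the lower bound is not attained.* Let $\{\pi_n\}$ be any minimizing sequence. By (6.6), $\Gamma^{\pi_n}(T)\to Y(T)$ in $L^2$. By (4.3), we then have, in $L^1$,

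$$\Gamma^{\pi_n}(T/2)\longrightarrow\mathrm E[H(T)Y(T)\mid\mathcal F_{T/2}]=Y(T/2)e^h=\Gamma(T/2).$$

Fatou's lemma and (6.5) give $\mathrm E[\Gamma^{\pi_n}(T/2)^2]\to\infty$. Since $\mathrm E[X^{\pi_n}(T/2)]=x_0$, the variances at time $T/2$ tend to infinity. A minimizing sequence in $\mathcal A$ therefore cannot be constant, so no solution exists. ∎

**Remark 6.2.** For the mean-variance problem with nonrandom interest rate, and for any $K$ satisfying Condition 6.1, Theorems 5.1 and 6.1 show that (1.1) guarantees existence if and only if $p>2$. The inner constant $\frac12$ is also optimal. Indeed, the market of Theorem 6.1 satisfies $\mathrm E[\exp(p\,e^{cV(T)})]<\infty$ for all $p$ and all $c<\frac12$.

## 7. Utility maximization

We now turn to expected utility. As in [14, Section 7], the entries of $\pi(t)$ are from now on *fractions* of wealth. With $\varphi:=\sigma^\top\pi$, the wealth is the strictly positive solution of

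$$dX^\pi=X^\pi\{(r+\varphi^\top\theta)\,dt+\varphi^\top dW\},\qquad X^\pi(0)=x_0.$$

Let $\mathcal A'$ be the set of processes $\pi$ with $\pi(t)\in K$ a.e. and $\int_0^T\|\varphi\|^2dt<\infty$ a.s. The problem is to maximize $\mathrm E[U(X^\pi(T))]$ over $\mathcal A'$.

**Condition 7.1.** *The set $K$ is closed and convex and contains $0$. The function $U\in C^2(0,\infty)$ satisfies $U'>0$ and, for some constants $\gamma_1$ and $\gamma_2$,*

$$0<\gamma_1\le-\frac{xU''(x)}{U'(x)}\le\gamma_2<\infty,\qquad x>0.$$

Let $\delta(\nu):=\sup_{\pi\in K}\{-\pi^\top\nu\}\ge0$. Following [4], for $y>0$ and a process $\nu$ with $\int_0^T(\|\sigma^{-1}\nu\|^2+\delta(\nu))\,dt<\infty$ a.s., put

$$\lambda:=\theta+\sigma^{-1}\nu,\qquad Z_\nu:=\mathcal E(-\lambda^\top\bullet W),\qquad Y^{y,\nu}(t):=y\,e^{-\int_0^t(r+\delta(\nu))\,d\tau}Z_\nu(t).$$

By Itô's formula, $X^\pi Y^{y,\nu}$ is a supermartingale for every $\pi\in\mathcal A'$. For $X=X^\pi$ and $Y=Y^{y,\nu}$, the optimality relations of [14, Proposition 7.2] read

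$$Y(T)=U'(X(T)),\qquad \delta(\nu)+\pi^\top\nu=0\ \text{ a.e.},\qquad XY\text{ is a martingale}. \tag{7.1}$$

By concavity, they imply that $\pi$ is optimal. We then call $Z_\nu$ the *optimal dual density*. It defines an equivalent martingale measure for the fictitious market of [4] precisely when it is a true martingale.

Exponential moments of all orders are a customary hypothesis when the tradeoff is unbounded (see [15]). They do suffice to solve (7.1). The argument is of a standard type (compare [12]), and we include it because our coefficients are unbounded.

**Proposition 7.1.** *Assume Conditions 2.1 and 7.1, and suppose that $V(T)$ has exponential moments of all orders. Then (7.1) has a solution, and the pair $(X,Y)$ is unique.*

*Proof.* The set $\mathcal X$ of terminal wealths is convex. It is bounded in $L^1(\mathrm P^0)$, where $d\mathrm P^0:=H(T)\,d\mathrm P$. By Hölder's inequality and Remark 2.1, it is bounded in $L^s(\mathrm P)$ for every $s<1$. For some $s<1$ we have $U^+(x)+xU'(x)=O(x^s)$ as $x\to\infty$, so $U^+(\mathcal X)$ is uniformly integrable.

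Let $\vartheta$ be the optimal value. By Komlós's theorem there is a maximizing sequence $X_n(T)$ which converges a.s. to some finite $\xi$. Fatou's lemma gives $\mathrm E[U(\xi)]\ge\vartheta$.

Let $\eta\in\mathcal X$ be bounded away from zero. Another application of Fatou's lemma gives $\mathrm E[U(\xi+\varepsilon(\eta-\xi))]\le\vartheta$ for $\varepsilon\in(0,1)$. By monotone convergence of the difference quotients, $U'(\xi)(\eta-\xi)$ is integrable with nonpositive mean. The choice $\eta=x_0S_0(T)$ shows that $\xi>0$ a.s. It also shows that $\xi U'(\xi)$ is integrable on $\{\xi\le x_0/2\}$, and on the complement this follows from the growth bound. Mixing an arbitrary $\eta$ with $x_0S_0(T)$, we obtain

$$\mathrm E[U'(\xi)\eta]\le\mathrm E[U'(\xi)\xi]<\infty,\qquad\eta\in\mathcal X. \tag{7.2}$$

We next show that $\xi\in\mathcal X$. Let $M_n:=\int\varphi_n^\top(\theta\,dt+dW)$, which is a $\mathrm P^0$-local martingale. Since $\xi>0$, there is a finite random variable $\chi\ge0$ with $M_n(T)-\frac12\langle M_n\rangle(T)\ge-\chi$ for all $n$. Hence

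$$\langle M_n\rangle(T)\le8\log\mathcal E(M_n/2)(T)+4\chi\le8\,\mathcal E(M_n/2)(T)+4\chi.$$

Thus $\{\varphi_n\}$ is bounded in $L^2((1+\chi)^{-1}d\mathrm P^0\otimes dt)$. Convex combinations of its tails converge in that space to $\varphi=\sigma^\top\pi$ for some $\pi\in\mathcal A'$. The logarithm of terminal wealth is concave in $\varphi$, and converges in probability along these combinations. Hence $X^\pi(T)\ge\xi$, and equality holds because $\mathrm E[U(\xi)]\ge\vartheta$.

Put $X:=X^\pi$ and $Y(t):=\mathrm E[\xi U'(\xi)\mid\mathcal F_t]/X(t)$. By martingale representation there is a process $\lambda$ such that

$$dY=-Y\{(r+\varphi^\top(\theta-\lambda))\,dt+\lambda^\top dW\}.$$

Fix $\pi_0\in K$ and $m>0$. Let $\psi:=\sigma^\top(\pi_0-\pi)$ and $D:=\{\psi^\top(\theta-\lambda)>0,\ \|\psi\|\le m\}$. Let $X'$ be the wealth obtained by using $\pi_0$ on $D$ and $\pi$ elsewhere. Under the probability with density proportional to $\xi U'(\xi)$, the ratio $X'/X$ is an exponential martingale with bounded integrand, multiplied by $\exp(\int1_D\psi^\top(\theta-\lambda)\,dt)$. By (7.2), $D$ must be null. Letting $\pi_0$ range over a countable dense subset of $K$, we find that $\nu:=\sigma(\lambda-\theta)$ satisfies $\delta(\nu)=-\pi^\top\nu$ a.e. This proves (7.1).

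Finally, suppose that $(X',Y')$ is another solution. The supermartingale property gives

$$\mathrm E[(X(T)-X'(T))(Y(T)-Y'(T))]\ge0.$$

Since $U'$ is strictly decreasing, $X'(T)=X(T)$. The supermartingale $X'Y$ then has constant mean, so it equals $XY$. Thus $X'=X$, and hence $Y'=Y$. ∎

The martingale property of $Z_\nu$ requires more integrability. Define

$$w_+:=\frac12\Big(\frac1{\gamma_1}-1\Big)^+,\qquad w_-:=\frac12\Big(1-\frac1{\gamma_2}\Big)^+,\qquad c_*:=\frac{w_++w_-}{1+\gamma_1}. \tag{7.3}$$

**Theorem 7.1.** *Assume Conditions 2.1 and 7.1, and suppose that*

$$\mathrm E[\exp(e^{cV(T)})]<\infty \tag{7.4}$$

*for some $c>c_*$. Then the optimal dual density is a true martingale for every $x_0>0$.*

*Proof.* Let $(X,Y)$ solve (7.1), and write $Z:=Z_\nu$. Put $R(t):=\mathrm E[\exp(e^{cV(T)})\mid\mathcal F_t]$. For large integers $n$, let

$$h_n:=c^{-1}\log(4n),\qquad \tau_n:=\inf\{t:Z(t)\ge e^n\text{ or }R(t)\ge e^{2n}\}\wedge T.$$

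Since $\exp(e^{cV})\le R$, we have $V(\tau_n)\le h_n$. Constants denoted by $C$ do not depend on $n$.

*Step I: bounds on $L:=Y/U'(X)$.* We claim that, for large $n$,

$$C^{-1}e^{-w_-h_n}\le L(t)\le Ce^{w_+h_n},\qquad t\le\tau_n. \tag{7.5}$$

For fixed $m$ and large $n$, on $\{t\le\tau_n\}$ we have

$$\mathrm E[e^{mV(T)}1_{\{V(T)>h_n\}}\mid\mathcal F_t]\le e^{2n}\sup_{v>h_n}\exp(mv-e^{cv})\le e^{-n}.$$

Split on the event $\{V(T)\le h_n\}$, and use (2.1) and (2.2). For fixed $s$ and large $n$, this gives

$$
\begin{aligned}
\mathrm E[H(t,T)^s\mid\mathcal F_t]&\le2e^{s(s-1)h_n/2}&&\text{if }s<0,\\
\mathrm E[H(t,T)^s\mid\mathcal F_t]&\ge\tfrac12e^{s(s-1)h_n/2}&&\text{if }0<s<1.
\end{aligned}
\tag{7.6}
$$

Write $\mathrm E_t$ for expectation given $\mathcal F_t$. Put $u:=X(T)/X(t)$ and $f:=U'(X(T))/U'(X(t))$. The process $XY$ is a martingale, while $Y$ and $HX/S_0$ are supermartingales. Therefore

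$$\mathrm E_t[uf]=L(t),\qquad \mathrm E_t[f]\le L(t),\qquad \mathrm E_t[(1+u)H(t,T)]\le C. \tag{7.7}$$

By Condition 7.1, $uf\le\frac12f+Cu^{1-\gamma_1}1_{\{u>1/2\}}$. Hence $L(t)\le C\,\mathrm E_t[u^{1-\gamma_1}1_{\{u>1/2\}}]$. This is bounded if $\gamma_1\ge1$. If $\gamma_1<1$, then Hölder's inequality, (7.7), and (7.6) give

$$L(t)\le C\,\mathrm E_t[H(t,T)^{1-1/\gamma_1}]^{\gamma_1}\le Ce^{w_+h_n}.$$

Condition 7.1 also gives $f\ge(1+u)^{-\gamma_2}$, so that $2L(t)\ge\mathrm E_t[(1+u)^{1-\gamma_2}]$. This is at least $1$ if $\gamma_2\le1$. If $\gamma_2>1$, then Hölder's inequality and (7.7) give

$$\mathrm E_t[H(t,T)^{1-1/\gamma_2}]^{\gamma_2}\le C\,\mathrm E_t[(1+u)^{1-\gamma_2}].$$

Together with (7.6), this completes the proof of (7.5).

*Step II: an entropy estimate.* Fix $\varepsilon>0$ with $(1+\varepsilon)c_*<c$. The function $x\mapsto-\log U'(e^x)$ has derivative in $[\gamma_1,\gamma_2]$. Convolve it with a wide, smooth, compactly supported probability density. The result is a function $\psi$ which differs from it by a bounded amount, satisfies $\gamma_1\le\psi'\le\gamma_2$, and has $\sup|\psi''|$ as small as we please. Put

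$$\ell:=\log Y+\psi(\log X),\qquad \gamma:=\psi'(\log X).$$

Then $|\ell-\log L|\le C$.

Let $d\mathrm Q_n:=Z(\tau_n)\,d\mathrm P$. This is a probability because $Z$ is bounded up to $\tau_n$. Under $\mathrm Q_n$, the process $\tilde W:=W+\int_0^{\cdot\wedge\tau_n}\lambda\,dt$ is a Brownian motion. By (7.1), $\delta:=\delta(\nu)=\varphi^\top(\theta-\lambda)$. Hence, up to time $\tau_n$,

$$d\log X=(r+\delta-\tfrac12\|\varphi\|^2)\,dt+\varphi^\top d\tilde W,\qquad d\log Y=(\tfrac12\|\lambda\|^2-r-\delta)\,dt-\lambda^\top d\tilde W.$$

Apply Itô's formula and substitute $\varphi^\top\lambda=\varphi^\top\theta-\delta$. The $\mathrm Q_n$-drift of $e^{s\ell}$, divided by $e^{s\ell}$, equals

$$\tfrac12s(s+1)\|\lambda\|^2+\tfrac12\{s\gamma(s\gamma-1)+s\psi''\}\|\varphi\|^2+s(\gamma-1+s\gamma)\delta-s^2\gamma\,\varphi^\top\theta+s(\gamma-1)r. \tag{7.8}$$

Take $s=s_1:=(1+\varepsilon)/\gamma_1$ or $s=s_2:=-(1+\varepsilon)$. In both cases the first three coefficients in (7.8) are bounded below by a positive constant, provided that $\sup|\psi''|$ is small. Since $\delta\ge0$, the expression (7.8) is at least $C^{-1}\|\lambda\|^2-C(1+\|\theta\|^2)$.

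Now let $\ell_n:=(c_*-w_-)h_n$ and

$$F:=e^{s_1(\ell-\ell_n)}+e^{s_2(\ell-\ell_n)}.$$

By (7.3) and (7.5), up to time $\tau_n$ we have

$$-c_*h_n-C\le\ell-\ell_n\le\gamma_1c_*h_n+C.$$

Hence $1\le F\le Ce^{(1+\varepsilon)c_*h_n}$. Integrating the drift inequality for $F$, with localization, and using $V(\tau_n)\le h_n$, we obtain

$$\mathrm E^{\mathrm Q_n}\bigg[\int_0^{\tau_n}\|\lambda\|^2dt\bigg]\le C(1+h_n)\,n^{(1+\varepsilon)c_*/c}=o(n). \tag{7.9}$$

*Step III: conclusion.* We have

$$\log Z(\tau_n)=-\int_0^{\tau_n}\lambda^\top d\tilde W+\frac12\int_0^{\tau_n}\|\lambda\|^2dt.$$

Thus (7.9) gives $\mathrm E^{\mathrm Q_n}[|\log Z(\tau_n)|]=o(n)$, and so $\mathrm Q_n(Z(\tau_n)\ge e^n)\to0$. Also,

$$\mathrm Q_n(R(\tau_n)\ge e^{2n})\le e^n\,\mathrm P(R(\tau_n)\ge e^{2n})\le R(0)e^{-n}.$$

It follows that $\mathrm E[Z(T)]\ge\mathrm Q_n(\tau_n=T)\to1$. Hence $Z$ is a martingale. ∎

For power utility, the constant $c_*$ cannot be lowered.

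**Theorem 7.2.** *Let $U(x)=x^{1-\gamma}/(1-\gamma)$ with $\gamma>0$ and $\gamma\ne1$, so that*

$$c_*=\frac{|1-\gamma|}{2\gamma(1+\gamma)}.$$

*Let $K$ satisfy Condition 6.1, and let $0<c<c_*$. Then there is a market of the form (6.3) which satisfies (7.4), and in which the optimal dual density is a strict local martingale for every $x_0>0$.*

*Proof.* Choose $m\in(1,c_*/c)$, and put $q:=(1-\gamma)/(2\gamma)$ and $h_j:=(m/c_*)\log j$. Let $\ell_j^+$ and $\ell_j^-$ be the larger and the smaller of $0$ and $qh_j$. Then $\ell_j^+-\ell_j^-=(1+\gamma)m\log j$. For $j\ge j_0$, define

$$y_j:=2^j,\qquad x_j:=\big(j^me^{\ell_j^-}/y_j\big)^{1/\gamma},\qquad \hat x_j:=j^mx_j,\qquad \hat y_j:=(j+1)^{-m}y_{j+1}.$$

If $j_0$ is large, then $x_{j+1}<x_j<\hat x_j$ and $\hat y_j<y_j<y_{j+1}$. Also $x_j\to0$. From (6.1),

$$\alpha_j\ge1-j^{-m},\qquad 1-2(j+1)^{-m}\le2\beta_j\le1.$$

Since $m>1$, it follows that $P_j\le2^{j_0-j}$, and that

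$$\lim_jP_jy_j>0,\qquad \lim_jP_jx_jy_j=0. \tag{7.10}$$

Apply Lemma 6.1 with $\mathbf e_1=\mathbf v$ and $\mathbf e_2=-\mathbf w$, and write $X$ for $\Gamma$. The stopping points satisfy $y_j\hat x_j^\gamma=e^{\ell_j^+}$ and $\hat y_jx_{j+1}^\gamma=e^{\ell_{j+1}^-}$. Thus

$$Y(T/2)X(T/2)^\gamma=e^{qh},$$

where $h\in\{0,h_j,h_{j+1}\}$ if the staircase stops during stage $j$. Use this $h$ in (6.3). Since $mc/c_*<1$,

$$\mathrm E[\exp(e^{ch})]\le\sum_j2^{j_0-j}\exp\big((j+1)^{mc/c_*}\big)<\infty.$$

For $t\in[T/2,T]$, let

$$Y(t):=Y(T/2)H(t),\qquad X(t):=\big(e^{q(h-V(t))}/Y(t)\big)^{1/\gamma}.$$

Then $X=X^\pi$ with initial wealth $x_{j_0}$, and $Y=Y(0)Z_\nu$, where

$$(\pi,\nu):=\begin{cases}(f_1\mathbf v/X,\ f_2\mathbf w/Y)&\text{on }[0,T/2],\\ (\theta/\gamma,\ 0)&\text{on }(T/2,T].\end{cases}$$

By Condition 6.1 and $f_1f_2=0$, we have $\pi\in K$ and $\delta(\nu)=\pi^\top\nu=0$. Clearly $Y(T)=X(T)^{-\gamma}$.

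Conditionally on $\mathcal F_{T/2}$, both $Y$ and $XY$ are martingales on $[T/2,T]$. Therefore (6.2) and (7.10) give

$$\mathrm E[X(T)Y(T)]=X(0)Y(0),\qquad \mathrm E[Y(T)]<Y(0).$$

The first relation completes the verification of (7.1). The second shows that $Z_\nu$ is not a martingale. By homogeneity of $U$, the same $\pi$ and $\nu$ serve for every initial wealth. ∎

**Remark 7.1.** Take $N=2$ and $K=\mathbb R\times\{0\}$ in Theorem 7.2. We obtain an incomplete market with one stock in which the tradeoff has all exponential moments and the minimal martingale density has all positive and negative moments. Nevertheless, the power investor has no optimal martingale measure. Logarithmic utility is exceptional. In this market its optimal dual density is $H$, for which Novikov's original condition is enough.

**Remark 7.2.** The thresholds obtained here are sharp as conditions on the law of $V(T)$ alone. Particular models with heavier tails may still be well behaved because of their additional structure. We have not settled the case $c=c_*$ of Theorem 7.1. Nor do we claim that the constants are optimal when $\gamma_1<\gamma_2$ in Theorem 7.1, or when $\kappa>1$ in Theorem 5.1.

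## References

[1] ASTALA, K., GILL, J. T., ROHDE, S. AND SAKSMAN, E. (2010). Optimal regularity for planar mappings of finite distortion. *Ann. Inst. H. Poincaré Anal. Non Linéaire* **27,** 1–19.

[2] BURKHOLDER, D. L. (1984). Boundary value problems and sharp inequalities for martingale transforms. *Ann. Prob.* **12,** 647–702.

[3] ČERNÝ, A. AND KALLSEN, J. (2007). On the structure of general mean-variance hedging strategies. *Ann. Prob.* **35,** 1479–1531.

[4] CVITANIĆ, J. AND KARATZAS, I. (1992). Convex duality in constrained portfolio optimization. *Ann. Appl. Prob.* **2,** 767–818.

[5] CZICHOWSKY, C. AND SCHWEIZER, M. (2012). Convex duality in mean-variance hedging under convex trading constraints. *Adv. Appl. Prob.* **44,** 1084–1112.

[6] DAVID, G. (1988). Solutions de l'équation de Beltrami avec $\|\mu\|_\infty=1$. *Ann. Acad. Sci. Fenn. Ser. A I Math.* **13,** 25–70.

[7] DELBAEN, F., MONAT, P., SCHACHERMAYER, W., SCHWEIZER, M. AND STRICKER, C. (1997). Weighted norm inequalities and hedging in incomplete markets. *Finance Stoch.* **1,** 181–227.

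[8] FARACO, D. (2003). Milton's conjecture on the regularity of solutions to isotropic equations. *Ann. Inst. H. Poincaré Anal. Non Linéaire* **20,** 889–909.

[9] HE, H. AND PEARSON, N. D. (1991). Consumption and portfolio policies with incomplete markets and short-sale constraints: the infinite dimensional case. *J. Econom. Theory* **54,** 259–304.

[10] HUGONNIER, J., KRAMKOV, D. AND SCHACHERMAYER, W. (2005). On utility-based pricing of contingent claims in incomplete markets. *Math. Finance* **15,** 203–212.

[11] KARATZAS, I., LEHOCZKY, J. P., SHREVE, S. E. AND XU, G. L. (1991). Martingale and duality methods for utility maximization in an incomplete market. *SIAM J. Control Optimization* **29,** 702–730.

[12] KRAMKOV, D. AND SCHACHERMAYER, W. (1999). The asymptotic elasticity of utility functions and optimal investment in incomplete markets. *Ann. Appl. Prob.* **9,** 904–950.

[13] KRAMKOV, D. AND WESTON, K. (2016). Muckenhoupt's $(A_p)$ condition and the existence of the optimal martingale measure. *Stoch. Process. Appl.* **126,** 2615–2633.

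[14] LABBÉ, C. AND HEUNIS, A. J. (2007). Convex duality in constrained mean-variance portfolio optimization. *Adv. Appl. Prob.* **39,** 77–104.

[15] MOCHA, M. AND WESTRAY, N. (2013). The stability of the constrained utility maximization problem: a BSDE approach. *SIAM J. Financial Math.* **4,** 117–150.

[16] MONAT, P. AND STRICKER, C. (1995). Föllmer–Schweizer decomposition and mean-variance hedging for general claims. *Ann. Prob.* **23,** 605–628.

[17] SHEN, Y. (2015). Mean-variance portfolio selection in a complete market with unbounded random coefficients. *Automatica* **55,** 165–175.
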